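\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,geometry,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ind{\mathbf 1}
\def\pr{\mathrm{pr}}
\def\bb{\bm\beta}
\def\Z{\mathbf Z}
\def\z{\mathbf z}
\def\vv{\mathbf v}
\def\uu{\mathbf u}
\def\cc{\mathbf c}
\def\U{\mathbf U}
\def\bS{\mathbf S}
\def\bH{\mathbf H}
\def\G{\mathbf G}
\def\D{\mathcal D}
\def\ml{\mathcal L}

\begin{document}

\begin{center}
{\Large\bf Estimating the Minimal Clinically Important Difference without Optimism}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A minimal clinically important difference (MCID) usually looks better on the patients used to estimate it than on new ones. We ask whether an accurate estimator can have no such optimism at all. This happens exactly when every patient is classified in the same way whether or not that patient is included in the fit, a property we call impartiality. We first show that the estimator of Zhou, Bisson and Zhao is impartial outside an exponentially rare event in a symmetric shift model, even with a number of covariates proportional to the sample size. We then construct a linear individualized MCID that is impartial on every data set. Its apparent sensitivity and specificity equal their leave-one-out versions identically. Yet, when the true threshold is linear, it is asymptotically equivalent to the smoothed maximum score estimator and attains the optimal nonparametric rate. Finally, for the population MCID with fixed costs and no shape assumption, the best risk guarantee available to an impartial rule is exactly twice the optimal risk. The factor two disappears when the costs are the reciprocals of the true class proportions.
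\end{abstract}

\section{Introduction}

Anchor-based methods determine the minimal clinically important difference (MCID) as the threshold on a score change that best reproduces the patients' own reports of improvement \citep{hedayat}. \citet{zbz} let this threshold depend linearly on a clinical profile, giving an individualized MCID (iMCID), and estimated it with a smooth nonconvex surrogate for the zero-one loss.

An estimated MCID is then used to decide who responded to treatment. For this purpose \citet{zbz} divided the 156 patients of the ChAMP trial in two, estimating the threshold on one half and counting responders on the other. Their surrogate, however, has an unusual feature, introduced for the sake of variance estimation: its derivative vanishes at the decision boundary. A patient lying on the threshold therefore exerts no force on it. This raises a question. Can an MCID be estimated from all the patients in such a way that each of them is classified as if they had been held out?

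\subsection{What is the Optimism of an Estimated MCID}

The apparent sensitivity and specificity of a threshold are those computed on the data that produced it. Their expected excess over the out-of-sample values is called optimism \citep{efron}, and it is a recognized problem for data-driven cutoffs \citep{leeflang}. For instance, take groups of 70 and 86 patients, as in ChAMP, and a continuous score unrelated to the anchor. Smirnov's limit law puts the mean of the maximized Youden index near $0.10$, although the true index is zero. The usual remedies leave the threshold alone and correct the assessment, by cross-validation \citep{lachenbruch} or by estimating the optimism.

Work on the threshold itself has concentrated on accuracy. Under smoothness of order $\ell$, the smoothed maximum score estimator attains the optimal rate $n^{-\ell/(2\ell+1)}$ \citep{horowitz92,horowitz93}, and \citet{fnz} extended this theory to sparse individualized thresholds. Root-$n$ inference is available under further structure, such as a single index \citep{llsw} or a density ratio model \citep{ltwl}. These results do not remove optimism in finite samples.

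Exact invariance under deletion is familiar for some convex procedures. A least squares residual has the sign of its leave-one-out version, and deleting an inactive constraint does not change a support vector machine \citep{vapnik,campi}. Related properties underlie strategyproof regression \citep{chen}. These procedures estimate other quantities, however, and convex surrogates are in general inconsistent for the MCID \citep{hedayat,fnz}. We know of no earlier estimator that is consistent for a linear threshold in the nonparametric model and also has exactly zero optimism.

\subsection{Our Contribution}

First, we identify zero optimism with a deterministic property of the estimator. We call it impartiality, after the selection rules of \citet{alon} and \citet{holzman}, in which nobody's report affects their own selection. We show that the estimator of \citet{zbz} has this property with probability $1-Ce^{-cn}$ in a version of their model, with up to $cn$ covariates.

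Second, and mainly, we construct an iMCID estimator that is impartial on every data set. We prove that it has the same first-order expansion as a prescribed smoothed maximum score estimator. Thus optimism can be removed exactly with no loss in the rate, the asymptotic bias or the asymptotic variance.

Third, we show that impartiality on every data set is a real restriction. For the population MCID (pMCID) without a shape assumption, it costs a factor of exactly two in risk. It follows that minimizing a smoothed zero-one loss cannot achieve it, even if the loss is flat at the boundary.

Section~\ref{sec:method} gives the formulation, the estimator and its theory. Section~\ref{sec:agn} treats the pMCID without a shape assumption, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Method}\label{sec:method}

\subsection{Problem Formulation}

A patient is described by $O=(X,Y,\Z)$. Here $X$ is the score change, $Y\in\{-1,1\}$ is the anchor response, and $\Z\in\mathbb R^p$ is a profile with first coordinate one. For a vector $\vv$, we write $\vv_{-1}$ for its remaining coordinates. Let $d(\bb;O)=\ind\{X\ge\bb\trans\Z\}$ indicate a responder. Given fixed positive weights $w(\pm1)$, the risk is
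\[
R(\bb)=w(1)\,\pr(Y=1,X<\bb\trans\Z)+w(-1)\,\pr(Y=-1,X\ge\bb\trans\Z).
\]
The Youden weights are $w(y)=1/\pr(Y=y)$. As in the theory of \citet{zbz} and \citet{fnz}, the weights are treated as known.

Let $\D=(O_1,\ldots,O_n)$ with $O_i=(x_i,y_i,\z_i)$, put $w_i=w(y_i)$, and let $\D_{-i}$ omit patient $i$. A rule $\wh\bb$ is a measurable, permutation invariant function on samples of sizes $n$ and $n-1$. For all the rules we construct, omitting a patient means deleting that patient's summands and keeping every constant, including the divisor $n$. The rule is \emph{impartial at} $\D$ if
\begin{equation}\label{imp}
d\{\wh\bb(\D);O_i\}=d\{\wh\bb(\D_{-i});O_i\},\qquad i=1,\ldots,n,
\end{equation}
and \emph{impartial} if this holds for every $\D$. Under an impartial rule, patients cannot change their own responder status by changing their anchor response. In probability statements the observations are independent and identically distributed.

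\begin{lemma}\label{lem:equiv}
A rule is impartial if and only if, for every distribution and every bounded measurable $h$,
\begin{equation}\label{unb}
E\Big[\frac1n\sum_{i=1}^n h(O_i)\,d\{\wh\bb(\D);O_i\}\Big]=E\big[h(O)\,d\{\wh\bb(\D_{-n});O\}\big],
\end{equation}
where $O$ is a new patient.
\end{lemma}

Choices of $h$ give the responder rate, the risk and, with Youden weights, the sensitivity and specificity, overall or in any prespecified subgroup. As with leave-one-out estimation, the right side of (\ref{unb}) refers to a fit on $n-1$ patients.

Our tool for proving (\ref{imp}) is the following lemma, in which $\theta$ multiplies the weight of patient $i$.

\begin{lemma}\label{lem:path}
Let $\U_\theta:\mathcal B\to\mathbb R^p$, $0\le\theta\le1$, have zeros $\bb_\theta\in\mathcal B\subset\mathbb R^p$. Suppose that, for some $\mu>0$ and $C<\infty$, the following hold on $\mathcal B$:
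\begin{enumerate}
\item[(i)] $(\bb-\bb')\trans\{\U_\theta(\bb)-\U_\theta(\bb')\}\ge\mu\|\bb-\bb'\|^2$;
\item[(ii)] $\|\U_\theta(\bb)-\U_{\theta'}(\bb)\|\le C|\theta-\theta'|$;
\item[(iii)] $\U_\theta(\bb)$ does not depend on $\theta$ whenever $\bb\trans\z_i=x_i$.
\end{enumerate}
Then $d(\bb_0;O_i)=d(\bb_1;O_i)$.
\end{lemma}

We first apply it to the estimator $\wh\bb_\lambda$ of \citet{zbz}, a global minimizer of
\begin{equation}\label{zbzobj}
\frac1n\sum_{i=1}^n w_iL\{y_i(x_i-\bb\trans\z_i)/\delta\}+\frac\lambda2\|\bb_{-1}\|^2 .
\end{equation}
Their losses have the form $L(u)=\pr(W\ge u)$, where the density of $W$ is Lipschitz on $\mathbb R$, supported on $[0,1]$, unimodal and symmetric about $1/2$. In particular $L'(0)=0$, which gives (iii). We assume that $L''$ has bounded variation, as it does for their quadratic loss. Write $p_{y,\z}$ for the density of $X$ given $Y=y$ and $\Z=\z$. We use their symmetric shift model in the following form.
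\begin{itemize}
\item[(A1)] $Y$ is independent of $\Z$, and $w$ is the Youden weight. Also $p_{1,\z}(x)=f(x-\mathbf a\trans\z)$ and $p_{-1,\z}(x)=f(x-\mathbf b\trans\z)$, where $f$ is even, $f'$ is bounded and continuous, and $f'<0$ on $(0,\infty)$. Put $\bb^0=(\mathbf a+\mathbf b)/2$.
\item[(A2)] The separation $\Delta(\Z)=(\mathbf a-\mathbf b)\trans\Z$ lies in $[\Delta_1,\Delta_2]$, with $\Delta_1>\delta$.
\item[(A3)] For all unit vectors $\vv$, $E(\vv\trans\Z)^2\ge1/M$ and $E\exp\{(\vv\trans\Z)^2/M\}\le2$.
\end{itemize}
Some bound on $\delta$ is needed: the proof below shows that $\bb^0$ maximizes the surrogate risk if $0<\Delta(\Z)<\delta$.

\begin{theorem}\label{thm:zbz}
Under (A1)--(A3) there are $c,C>0$, depending only on $f,L,w,\delta,\Delta_1,\Delta_2$ and $M$, such that the following holds. If $p\le cn$, $\lambda\ge0$ and $\lambda\|\bb^0_{-1}\|^2\le c$, then with probability at least $1-Ce^{-cn}$ the full fit and all leave-one-out fits are unique, and $\wh\bb_\lambda$ is impartial at $\D$.
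\end{theorem}

For $|h|\le1$, the two sides of (\ref{unb}) therefore differ by at most $Ce^{-cn}$. The classical optimism of a $p$-parameter fit is of order $p/n$.

\subsection{Algorithm}\label{sec:alg}

We now remove the exceptional event and the symmetry assumption. Let $K$ be an even Lipschitz kernel supported on $[-1,1]$, with $\int K=1$ and $K'$ of bounded variation. The smoothed maximum score estimator is a root of
\begin{equation}\label{score}
\bS_n(\bb)=\frac1{n\delta}\sum_{i=1}^n w_iy_iK\Big(\frac{x_i-\bb\trans\z_i}{\delta}\Big)\z_i .
\end{equation}
Property (iii) is easy to arrange. Choose a smooth even $\phi$ supported on $[-1,1]$ with $\phi(0)=1$ and $\int\phi=0$. For $0<\epsilon\le1$, put
\[
\wt K(u)=K(u)-K(0)\phi(u/\epsilon),\qquad K_\pm(u)=\wt K(u)\ind\{\pm u>0\}.
\]
The difficulty is to obtain (i) on every sample without losing (iii). A generic monotone modification of (\ref{score}) at $\bb$ uses its values at other thresholds, and these depend on the patients lying on $\bb$. We avoid this by modifying the contribution of patients below the threshold using only lower thresholds, and that of patients above it using only higher ones. Hyperplanes can cross, so this is done separately on small cells of profiles.

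Fix disjoint Borel cells $C_1,\ldots,C_m$ of profiles, each of diameter at most $r\ge0$. Fix points $\cc_k\in C_k$, numbers $q_k>0$ with $\sum q_k\le1$, and constants $T>0$ and $\Lambda\ge1$. Let $\sigma$ be the smallest eigenvalue of $\sum_kq_k\cc_k\cc_k\trans$. We require
\begin{equation}\label{tune}
\sigma>0,\qquad 16\Lambda^2r^2\le\sigma ,
\end{equation}
which does not involve the data. With $\rho(t)=\sign(t)(|t|-T)_+$, define
\[
\psi_k^\pm(\bb)=\frac1{n\delta q_k}\sum_{i:\,\z_i\in C_k}w_iy_iK_\pm\Big(\frac{x_i-\bb\trans\z_i}{\delta}\Big)+\rho(\cc_k\trans\bb).
\]
The convex cone $V_k=\{\vv:\cc_k\trans\vv\ge2r\|\vv_{-1}\|\}$ consists of directions that raise the threshold throughout the cell. Indeed,
\begin{equation}\label{cone}
0\le\tfrac12\cc_k\trans\vv\le\z\trans\vv\le\tfrac32\cc_k\trans\vv\qquad(\vv\in V_k,\ \z\in C_k).
\end{equation}
Taking all extrema over $\vv\in V_k$, define
\begin{align*}
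A_k^-(\bb)&=\sup\{\psi_k^-(\bb-\vv)+\cc_k\trans\vv/\Lambda\},&
B_k^-(\bb)&=\inf\{A_k^-(\bb-\vv)+\Lambda\cc_k\trans\vv\},\\
A_k^+(\bb)&=\inf\{\psi_k^+(\bb+\vv)-\cc_k\trans\vv/\Lambda\},&
B_k^+(\bb)&=\sup\{A_k^+(\bb+\vv)-\Lambda\cc_k\trans\vv\}.
\end{align*}
The first operation imposes a minimum slope. The second imposes a maximum slope, which controls the cells in which two hyperplanes cross. The proposed estimator $\wh\bb$ is the root of
\begin{equation}\label{U}
\U(\bb)=\sum_{k=1}^mq_k\{B_k^-(\bb)+B_k^+(\bb)\}\cc_k .
\end{equation}

\begin{algorithm}[ht]
\caption{The impartial iMCID estimator}\label{alg}
\begin{algorithmic}
\State \textbf{Input} Data, tuning constants satisfying (\ref{tune}), any starting value $\bb$, step size $\eta>0$
\Repeat
\State Evaluate $B_k^-(\bb)$ and $B_k^+(\bb)$ in each cell
\State Set $\bb\leftarrow\bb-\eta\,\U(\bb)$
\Until convergence
\end{algorithmic}
\end{algorithm}

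The envelopes are one-sided versions of the Lipschitz extension of \citet{mcshane}. Using such extensions to turn a typical property into a worst-case one is an idea from differential privacy \citep{knrs}. Equations that are monotone within groups of covariate values also appear in the resistant hyperplanes of \citet{chen}.

\subsection{Theory}

The first result makes no assumption on the data.

\begin{theorem}\label{thm:exact}
Under (\ref{tune}), the function $\U$ has exactly one root for every data set, and Algorithm~\ref{alg} converges to it geometrically for all small $\eta$. The rule $\wh\bb$ is impartial. Hence (\ref{unb}) holds under every distribution.
\end{theorem}

To study accuracy, fix $p$ and a true parameter $\bb^0$, and put
\[
h_y(u,\z)=\pr(Y=y\mid\Z=\z)\,p_{y,\z}(\z\trans\bb^0+u),\qquad g=w(1)h_1-w(-1)h_{-1}.
\]
Primes denote derivatives in $u$. We need the following conditions.
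\begin{itemize}
\item[(C1)] The profile lies in a bounded Borel set $\mathcal Z$, and $\sup_{\mathcal Z}|\z\trans\bb^0|<T$. Its law has a density between $1/M$ and $M$ with respect to a known probability measure $Q$ on $\mathcal Z$, and $E\Z\Z\trans$ is nonsingular.
\item[(C2)] The functions $h_{\pm1}$ and $g'$ are bounded, and $g'$ is uniformly continuous in $u$, uniformly in $\z$. Moreover $ug(u,\z)\ge0$ everywhere. For some $\kappa>0$, both $ug(u,\z)\ge\kappa u^2$ and $h_1+h_{-1}\ge\kappa$ hold when $|u|\le7T$.
\item[(C3)] We have $n\delta^3/(\log n)^{p+3}\to\infty$, and one of the following holds.
\begin{itemize}
\item[(a)] For some $\ell>1$, the functions $g(\cdot,\z)$ lie in a fixed H\"older ball of order $\ell$, $\int u^jK=\int u^j\phi=0$ for integers $1\le j<\ell$, and $\delta=O(n^{-1/(2\ell+1)})$.
\item[(b)] The functions $g(\cdot,\z)$ are odd and $\delta\le\delta_0$, where $\delta_0>0$ is a sufficiently small constant determined by $K$, $\phi$, (C1) and (C2).
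\end{itemize}
\end{itemize}
Condition (C1) allows both discrete and continuous covariates. Condition (C2) says that the weighted densities cross once, at the linear threshold, so that $\bb^0$ minimizes $R$. It requires neither symmetry nor independence of $Y$ and $\Z$. The oddness in (C3)(b) holds under (A1).

We tune the estimator as follows. Take $\epsilon=r=1/\log n$ and $\Lambda=(\log n)^{1/2}$. Intersect $\mathcal Z$ with a grid of cubes of diameter $r$, set $q_k=Q(C_k)$, and keep the cells with $q_k\ge(\log n)^{-p}$. There are $O\{(\log n)^{p-1}\}$ cubes, so the discarded mass tends to zero. Thus $\sigma$ has a positive limit, and (\ref{tune}) holds for large $n$.

\begin{theorem}\label{thm:asym}
Assume (C1)--(C3), and let $\bH_\delta=E\{\Z\Z\trans\int K(u)g'(\delta u,\Z)du\}$. Then
\begin{equation}\label{bahadur}
\wh\bb-\bb^0=-\bH_\delta^{-1}\bS_n(\bb^0)+o_P\{(n\delta)^{-1/2}\}=O_P\{(n\delta)^{-1/2}\}.
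\end{equation}
Moreover, $\wh\bb-\wt\bb=o_P\{(n\delta)^{-1/2}\}$ for every consistent root $\wt\bb$ of (\ref{score}).
\end{theorem}

In case (a), taking $\delta\asymp n^{-1/(2\ell+1)}$ gives the rate $n^{-\ell/(2\ell+1)}$, which is the optimal rate for unrestricted estimators under this order of smoothness \citep{horowitz93,fnz}. In case (b), a fixed $\delta$ gives the root-$n$ rate. The usual sandwich limit also carries over.

\begin{corollary}\label{cor}
Assume (C1)--(C3), with $n\delta^{2\ell+1}\to0$ in case (a). Let
\[
\G_\delta=E\Big\{\Z\Z\trans\sum_yw(y)^2\int K(u)^2h_y(\delta u,\Z)du\Big\}.
\]
Then $(n\delta)^{1/2}\G_\delta^{-1/2}\bH_\delta(\wh\bb-\bb^0)\to N(\mathbf 0,\mathbf I_p)$ in distribution.
\end{corollary}

Unknown Youden weights may be estimated from $N$ independent anchor responses. Theorem~\ref{thm:exact} then holds conditionally on those responses, and Theorem~\ref{thm:asym} is unchanged if $n\delta=o(N)$. In case (a) this allows $N=o(n)$.

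\section{Analysis without Single Crossing}\label{sec:agn}

Theorem~\ref{thm:asym} assumes that the weighted densities cross once. We now drop this assumption for the pMCID, so $p=1$ and the threshold is a scalar $\tau$. Let $\mathcal P$ consist of the distributions under which $X$ has a bounded density with bounded support, and put $R^*=\inf_\tau R(\tau)$. A randomized impartial rule is an impartial rule drawn independently of the data. It also satisfies (\ref{unb}).

\begin{theorem}\label{thm:two}
Fix any positive weights $w(\pm1)$.
\begin{enumerate}
\item[(a)] There are two distributions in $\mathcal P$, both with $R^*>0$, such that for every $n$ and every impartial rule, randomized or not, $\pr\{R(\wh\tau)\ge2R^*\}\ge1/2$ under at least one of them.
\item[(b)] There are impartial rules with $E\{R(\wh\tau)-2R^*\}_+=O(n^{-1/2})$ under every distribution in $\mathcal P$.
\item[(c)] There are randomized impartial rules with $E\{R(\wh\tau)-R^*\}=O(n^{-1/2})$ under every distribution in $\mathcal P$ for which $w$ is the Youden weight.
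\end{enumerate}
\end{theorem}

Thus two is the smallest constant $C$ for which impartial rules can guarantee $R(\wh\tau)\le CR^*+o_P(1)$ throughout $\mathcal P$. In contrast, a global minimizer of (\ref{zbzobj}), or of a kernel-smoothed empirical risk, has risk $R^*+O(\delta)+o_P(1)$ on $\mathcal P$, because its objective is uniformly that close to $R$. By (a), such a minimizer fails to be impartial when $\delta$ is small and $n$ is large. So making the kernel vanish at zero would not by itself give Theorem~\ref{thm:exact}.

\section{Discussion}\label{sec:disc}

A linear MCID can be estimated at the optimal rate while every patient receives the classification that a leave-one-out fit would give. Counting responders on the full sample then introduces no optimism. The classifications of different patients remain dependent, so a test comparing treatment arms must still account for the estimated threshold.

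The results are theoretical, and we have not studied finite-sample accuracy numerically. With a saturated model for categorical profiles one can take $r=0$, and the envelopes reduce to running maxima and minima in one variable. With continuous profiles they are global optimization problems, and the number of cells grows exponentially in $p$. We make no claim of computational efficiency there. All tuning constants must also be chosen without using the sample.

Two questions remain open. One is whether Theorem~\ref{thm:two}(c) extends to $p\ge2$. The other is whether Theorems~\ref{thm:exact} and \ref{thm:asym} can both be retained when the class proportions are estimated from the same patients.

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

Write $P_n$ and $P$ for the empirical and true distributions. We use three standard bounds.
\begin{itemize}
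\item[(F1)] For a class of sets of VC dimension $V$, $\sup|P_n-P|$ has mean at most $C(V/n)^{1/2}$, and exceeds its mean by $t$ with probability at most $e^{-2nt^2}$ (\citealp[Section 8.3]{vershynin}, and the bounded differences inequality).
\item[(F2)] Under (A3), $\|(P_n-P)\Z\Z\trans\|\le C[\{(p+t)/n\}^{1/2}+(p+t)/n]$ with probability at least $1-2e^{-t}$ \citep[Section 4.7]{vershynin}.
\item[(F3)] For a class of bounded VC dimension, with probability tending to one, every set $F$ in the class satisfies $|(P_n-P)F|\le C[\{P(F)\log n/n\}^{1/2}+\log n/n]$ \citep[Theorem 5.1]{bbl}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
By exchangeability, the right side of (\ref{unb}) is the expectation of $n^{-1}\sum_ih(O_i)d\{\wh\bb(\D_{-i});O_i\}$. Hence (\ref{imp}) implies (\ref{unb}).

Conversely, fix a sample with distinct values $o^1,\ldots,o^J$ and multiplicities $n_1,\ldots,n_J$. Give these values probabilities $t_1,\ldots,t_J$, and take $h=\ind\{O=o^1\}$. Both sides of (\ref{unb}) are homogeneous polynomials of degree $n$ in the $t_j$. They agree on the simplex, so their coefficients agree. The coefficients of $\prod t_j^{n_j}$ are the same positive multiple of the two sides of (\ref{imp}) for a patient with value $o^1$. Any of the values can serve as $o^1$.
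\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
By (i) each zero is unique, and by (i) and (ii), $\|\bb_\theta-\bb_{\theta'}\|\le C|\theta-\theta'|/\mu$. So the residual $x_i-\bb_\theta\trans\z_i$ is continuous in $\theta$. If it never vanishes, its sign is constant. If it vanishes at some $\theta$, then (iii) makes $\bb_\theta$ a zero of every $\U_{\theta'}$, and hence $\bb_0=\bb_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zbz}]
We transfer curvature from the population to the sample, in the manner of \citet{mei}. No constant below depends on $p$.

\emph{Step 1: the population risk.} Let $k_\delta$ be the density of $\delta(W-1/2)$, let $f_\delta=f*k_\delta$, and let $F_\delta$ be the distribution function of $f_\delta$. Since $k_\delta$ is even and unimodal, for $t>0$ we have
\[
f_\delta'(t)=\int_0^\infty f'(u)\{k_\delta(t-u)-k_\delta(t+u)\}du<0 .
\]
Put $s=(\bb-\bb^0)\trans\Z$ and $e=\{\Delta(\Z)-\delta\}/2$. The margin $\xi=Y(X-\bb\trans\Z)$ equals $\Delta(\Z)/2-Ys$ plus an independent error with density $f$. Therefore
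\[
\ml(\bb):=E\{w(Y)L(\xi/\delta)\}=E\,m(s,e),\qquad m(s,e)=2-F_\delta(e-s)-F_\delta(e+s).
\]
The function $m$ is strictly increasing in $|s|$ if $e>0$, and strictly decreasing in $|s|$ if $e<0$.

By (A2), $e$ lies in a compact subset of $(0,\infty)$, where $\partial_s^2m(0,e)=-2f_\delta'(e)>0$. Continuity and boundedness give $\partial_s^2m(s,e)\ge c_1-C_1s^2$ for all $s$. The fourth moments in (A3) are bounded, so there are $\varrho,\mu>0$ with $\nabla^2\ml\succeq4\mu\mathbf I$ on the ball $\mathcal B=\{\|\bb-\bb^0\|\le2\varrho\}$. If $\|\bb-\bb^0\|\ge\varrho$, the Paley--Zygmund inequality gives $\pr(|s|\ge c_2)\ge c_2$. Hence, for some $\gamma>0$,
\begin{equation}\label{gap}
\ml(\bb)\ge\ml(\bb^0)+4\gamma\qquad\text{whenever }\|\bb-\bb^0\|\ge\varrho .
\end{equation}

\emph{Step 2: uniform convergence.} The sets $\{Y=y,\ \xi>t,\ (\vv\trans\Z)^2>t'\}$, indexed by $y,\bb,\vv,t,t'$, have VC dimension $O(p)$. Fix $\eta>0$. If $p/n$ is small enough, (F1) and (F2) show that, with probability $1-Ce^{-cn}$, the deviations $|P_n-P|$ on these sets and $\|(P_n-P)\Z\Z\trans\|$ are all at most $\eta$. A union bound gives the same for all $n$ leave-one-out samples.

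The functions $L$ and a version of $L''$ are constants plus integrals of indicators $\ind\{u>t\}$ against finite signed measures. Also $\min(a,N)=\int_0^N\ind\{a>t'\}dt'$ for $a\ge0$. So the empirical surrogate risk is uniformly within $C\eta$ of $\ml$, and for unit $\vv$ and $N\ge1$,
\[
\big|(P_n-P)\big[w(Y)L''(\xi/\delta)\min\{(\vv\trans\Z)^2,N\}\big]\big|\le CN\eta .
\]
The remainder $\{(\vv\trans\Z)^2-N\}_+$ has mean at most $C/N$. It is the difference of $(\vv\trans\Z)^2$ and its truncation, so its empirical mean is at most $C/N+CN\eta$. The empirical and population Hessians thus differ by at most $C(N\eta+1/N)$, uniformly in $\bb$. Choose $N$ large and then $\eta$ small, so that this is at most $2\mu$.

\emph{Step 3: conclusion.} Replace $w_i$ by $\theta w_i$ in (\ref{zbzobj}). The result is a convex combination of the full and leave-one-out objectives. Its gradient is Lipschitz, and integrating the Hessian bound along segments gives (i) on $\mathcal B$. For small $\eta$ and large $n$, its unpenalized part is uniformly within $\gamma$ of $\ml$. If $\lambda\|\bb^0_{-1}\|^2\le\gamma$, then (\ref{gap}) places its global minimum in the interior of $\mathcal B$, at the unique zero of the gradient there. Property (ii) holds because $L'$ is bounded, and (iii) holds because $L'(0)=0$. Lemma~\ref{lem:path} completes the proof. Small $n$ is covered by enlarging $C$.
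\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1: slopes along the cone.} Fix a cell and drop its index. The function $\psi^-(\bb)-\cc\trans\bb$ is bounded. Since $\Lambda\ge1$, the same bound applies to $A^-(\bb)-\cc\trans\bb$ and $B^-(\bb)-\cc\trans\bb$, so the envelopes are finite.

Let $\uu\in V$. Restricting the supremum that defines $A^-(\bb+\uu)$ to $\uu+V$ gives $A^-(\bb+\uu)\ge A^-(\bb)+\cc\trans\uu/\Lambda$. The function $B^-$ inherits this inequality, being an infimum of translates of $A^-$ plus constants. Restricting the infimum that defines $B^-(\bb+\uu)$ to $\uu+V$ gives an upper bound. Thus $B=B^-$ satisfies
\begin{equation}\label{slope}
\cc\trans\uu/\Lambda\le B(\bb+\uu)-B(\bb)\le\Lambda\cc\trans\uu\qquad(\uu\in V).
\end{equation}
The reflection $\psi(\bb)\mapsto-\psi(-\bb)$ exchanges the two constructions, so (\ref{slope}) also holds for $B^+$.

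\emph{Step 2: arbitrary directions.} For any $\vv$, put $a=\cc\trans\vv$, $b=2r\|\vv_{-1}\|$ and $D=B(\bb+\vv)-B(\bb)$. If $|a|\ge b$, then $\vv$ or $-\vv$ lies in $V$. Hence $aD\ge a^2/\Lambda$ and $|D|\le\Lambda|a|$.

If $|a|<b$, let $\mathbf e_1$ be the intercept direction. Both $(b-a)\mathbf e_1$ and $\uu=\vv+(b-a)\mathbf e_1$ lie in $V$, and $\cc\trans\uu=b$. So
\[
B(\bb+\vv)\le B(\bb+\uu)\le B(\bb)+\Lambda b.
\]
Exchanging the two endpoints gives $|D|\le\Lambda b$, and therefore $aD\ge-\Lambda b^2\ge a^2/\Lambda-2\Lambda b^2$.

In both cases $aD\ge a^2/\Lambda-8\Lambda r^2\|\vv\|^2$. Summing over cells and both signs, and using (\ref{tune}), we obtain
\begin{equation}\label{mono}
\vv\trans\{\U(\bb+\vv)-\U(\bb)\}\ge2(\sigma/\Lambda-8\Lambda r^2)\|\vv\|^2\ge(\sigma/\Lambda)\|\vv\|^2 .
\end{equation}
The bounds on $|D|$ show that $\U$ has a Lipschitz constant $C_U$ that does not depend on the data. For $0<\eta<2\sigma/(\Lambda C_U^2)$, the map $\bb\mapsto\bb-\eta\U(\bb)$ is a contraction. This proves existence, uniqueness and geometric convergence.

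\emph{Step 3: impartiality.} Let $\U_\theta$ be (\ref{U}) with $w_i$ replaced by $\theta w_i$. Steps 1 and 2 apply to it and give (i). The envelope operations do not increase distances in the supremum norm, which gives (ii).

For (iii), suppose that $\bb\trans\z_i=x_i$ and $\z_i\in C_k$. No other cell involves patient $i$, and a patient outside all cells contributes nothing. The value $B_k^-(\bb)$ depends on $\psi_k^-$ only at points $\bb-\vv$ with $\vv\in V_k$. By (\ref{cone}), the residual of patient $i$ is nonnegative at those points, so $K_-$ vanishes at it. Likewise $B_k^+(\bb)$ uses only points where that residual is nonpositive, so $K_+$ vanishes at it. This proves (iii), and Lemma~\ref{lem:path} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
The main task is to show that, with probability tending to one, the envelopes change nothing near $\bb^0$.

\emph{Step 1: a sufficient condition.} Suppose that, at a given $\bb$,
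\begin{equation}\label{cert}
\cc_k\trans\vv/\Lambda\le\psi_k^-(\bb)-\psi_k^-(\bb-\vv)\le\Lambda\cc_k\trans\vv\qquad\text{for all }\vv\in V_k .
\end{equation}
The first inequality gives $B_k^-(\bb)\le A_k^-(\bb)=\psi_k^-(\bb)$. The second, together with $A_k^-\ge\psi_k^-$, gives $B_k^-(\bb)\ge\psi_k^-(\bb)$. So $B_k^-(\bb)=\psi_k^-(\bb)$. The reflected statement holds for $B_k^+$, and its condition is verified in the same way as (\ref{cert}).

\emph{Step 2: expected increments.} Let $\gamma_\pm(t,\z)=\int K_\pm(u)g(t+\delta u,\z)du$. Then
\[
E\psi_k^\pm(\bb)=q_k^{-1}E\big[\ind\{\Z\in C_k\}\gamma_\pm\{(\bb-\bb^0)\trans\Z,\Z\}\big]+\rho(\cc_k\trans\bb).
\]
We have $\int K_\pm=1/2$ and $\int|K_\pm|\le C$. Hence $|\gamma_\pm-g/2|\le C\delta$, and $\gamma_\pm'\to g'/2$ as $\delta\to0$, uniformly in $t$, $\z$ and $\epsilon$.

We claim that there are $t_0,\delta_0,\kappa_0>0$ such that, for $|t|\le t_0$ and $\delta\le\delta_0$,
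\begin{equation}\label{popinc}
\gamma_-(t,\z)-\gamma_-(t-u,\z)\ge
\begin{cases}\kappa_0u,&0\le u\le6T,\\-T/M,&u\ge0.\end{cases}
\end{equation}
By (C2), $g(0,\z)=0$ and $g'(0,\z)\ge\kappa$. Choose $a\le T$ with $g'\ge\kappa/2$ on $[-2a,2a]$, and take $t_0\le a/2$. For small $\delta_0$ we have $\gamma_-'\ge\kappa/8$ on that interval, which settles $u\le a$. If $a\le u\le6T$, then $t-u\in[-7T,-a/2]$, and the increment is at least $\kappa a/4-C(t_0+\delta_0)$. For any $u\ge0$, the sign condition on $g$ bounds it below by $-C(t_0+\delta_0)$. Taking $t_0$ and $\delta_0$ small proves (\ref{popinc}) with $\kappa_0=\kappa a/(48T)$.

Fix a ball $\mathcal B$ about $\bb^0$ on which $|(\bb-\bb^0)\trans\z|\le t_0$ and $|\bb\trans\z|\le T$ for all $\z\in\mathcal Z$. Let $\bb\in\mathcal B$, $\vv\in V_k$ and $s=\cc_k\trans\vv$. If $s\le4T$, then (\ref{cone}), (\ref{popinc}) and the monotonicity of $\rho$ show that the increment in (\ref{cert}) has mean at least $\kappa_0s/(2M)$. If $s>4T$, then $\rho$ contributes at least $s-2T$ and the data contribute at least $-T$ in expectation, so the mean is at least $s/4$. Since $g'$ is bounded, it follows that
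\begin{equation}\label{meaninc}
c\,s\le E\{\psi_k^-(\bb)-\psi_k^-(\bb-\vv)\}\le C\,s ,
\end{equation}
with positive constants independent of $n$, $k$, $\bb\in\mathcal B$ and $\vv\in V_k$.

\emph{Step 3: random increments.} For any $\bb,\vv\in\mathbb R^p$, put $b=\sup_{\z\in C_k}|\vv\trans\z|$. The data part of $\psi_k^\pm(\bb+\vv)-\psi_k^\pm(\bb)$ is
\[
-\frac1{q_k\delta^2}\int_0^1P_n\Big[w(Y)Y\ind\{\Z\in C_k\}K_\pm'\Big(\frac{X-(\bb+\theta\vv)\trans\Z}\delta\Big)\vv\trans\Z\Big]d\theta .
\]
For almost every $u$, we can write $K_\pm'(u)=\int_{[-1,1]}\ind\{t<u\le1\}\nu_\pm(dt)$, where $\nu_\pm$ has total variation $O(1/\epsilon)=O(\log n)$. On $C_k$ we also have
\[
\vv\trans\z=b\int_0^1\big[\ind\{\vv\trans\z>ab\}-\ind\{\vv\trans\z<-ab\}\big]da.
\]
Thus the increment is an integral of $P_n(F)$ against a deterministic signed measure of total variation at most $Cb\log n/(q_k\delta^2)$. Each set $F$ is the intersection of an event $\{Y=y\}$, a cell, a half-space in $\z$, and a slab of width at most $2\delta$ in $x$. These sets have bounded VC dimension and satisfy $P(F)\le C\delta q_k$.

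By (F3), with probability tending to one, simultaneously for all $k$, $\bb$ and $\vv$,
\begin{equation}\label{noise}
\big|(\psi_k^\pm-E\psi_k^\pm)(\bb+\vv)-(\psi_k^\pm-E\psi_k^\pm)(\bb)\big|\le\eta_n\sup_{\z\in C_k}|\vv\trans\z|,
\end{equation}
where, because $q_k\ge(\log n)^{-p}$,
\[
\eta_n=C\Big[\Big\{\frac{(\log n)^{p+3}}{n\delta^3}\Big\}^{1/2}+\frac{(\log n)^{p+2}}{n\delta^2}\Big]\to0 .
\]
Since $\Lambda\to\infty$, (\ref{cone}), (\ref{meaninc}) and (\ref{noise}) imply (\ref{cert}) for all $k$ and all $\bb\in\mathcal B$ when $n$ is large. Let $\cc(\z)=\cc_k$ on $C_k$, and $\cc(\z)=\mathbf 0$ on the discarded cells. On the same event, for all $\bb\in\mathcal B$,
\begin{equation}\label{plain}
\U(\bb)=\wt\bS_n(\bb):=\frac1{n\delta}\sum_{i=1}^nw_iy_i\wt K\Big(\frac{x_i-\bb\trans\z_i}\delta\Big)\cc(\z_i).
\end{equation}

\emph{Step 4: the score at $\bb^0$.} In case (a), Taylor's theorem and the moment conditions give, uniformly in $\z$,
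\[
\int K(u)g(\delta u,\z)du=O(\delta^\ell),\qquad\int(\wt K-K)(u)g(\delta u,\z)du=O(\epsilon^{\ell+1}\delta^\ell),
\]
and $\delta^\ell=O\{(n\delta)^{-1/2}\}$. In case (b) both integrals vanish. Since $E\|\cc(\Z)-\Z\|^2\to0$, the mean of $\wt\bS_n(\bb^0)-\bS_n(\bb^0)$ is $o\{(n\delta)^{-1/2}\}$. The trace of its covariance is at most
\[
\frac C{n\delta}\Big\{E\|\cc(\Z)-\Z\|^2+\int(\wt K-K)^2\Big\}=o\{(n\delta)^{-1}\}.
\]
The covariance of $\bS_n(\bb^0)$ is $O\{(n\delta)^{-1}\}$. Hence
\begin{equation}\label{at0}
\wt\bS_n(\bb^0)=\bS_n(\bb^0)+o_P\{(n\delta)^{-1/2}\}=O_P\{(n\delta)^{-1/2}\}.
\end{equation}

\emph{Step 5: linearization.} By (\ref{mono}), (\ref{plain}) and (\ref{at0}),
\[
\|\wh\bb-\bb^0\|\le(\Lambda/\sigma)\|\U(\bb^0)\|=o_P(1).
\]
So $\wt\bS_n(\wh\bb)=\mathbf 0$ with probability tending to one. The derivative of $E\wt\bS_n$ at $\bb^0+\vv$ is $E\{\cc(\Z)\Z\trans\int\wt K(u)g'(\vv\trans\Z+\delta u,\Z)du\}$. It equals $\bH_\delta+o(1)$ as $n\to\infty$ and $\vv\to\mathbf 0$. Together with (\ref{noise}), this gives
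\[
\mathbf 0=\wt\bS_n(\bb^0)+\bH_\delta(\wh\bb-\bb^0)+o_P(\|\wh\bb-\bb^0\|).
\]
For small $\delta_0$, $\bH_\delta\succeq(\kappa/2)E\Z\Z\trans$. Now (\ref{at0}) yields (\ref{bahadur}).

Step 3 also applies to each coordinate of $\bS_n$, with $\mathcal Z$ as the only cell and one more half-space representing the bounded factor $\z_i$. The same linearization then gives (\ref{bahadur}) for any consistent root $\wt\bb$, which proves the last assertion.

Finally, consider estimated weights with error $o_P\{(n\delta)^{-1/2}\}$. In Step 3, $P_n(F)\le C\delta q_k$, so the error adds $o_P\{\log n/(n\delta^3)^{1/2}\}=o_P(1)$ to $\eta_n$. It changes $\wt\bS_n(\bb^0)$ by $o_P\{(n\delta)^{-1/2}\}$. The proof is therefore unaffected, as stated after Corollary~\ref{cor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Step 4 above, $(n\delta)^{1/2}\bS_n(\bb^0)$ has mean $o(1)$ and covariance $\G_\delta+o(1)$. The eigenvalues of $\G_\delta$ are bounded away from zero by (C1) and (C2). The independent summands are uniformly $O\{(n\delta)^{-1/2}\}$. Lindeberg's theorem and (\ref{bahadur}) give the result.
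\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Choose $\alpha>0$ so small that $m=1-\alpha/w(1)-\alpha/w(-1)$ satisfies $mw(\pm1)\ge\alpha$. Let $X$ be uniform on $(0,1)$, $(1,2)$ and $(2,3)$, with respective masses $\alpha/w(1)$, $m$ and $\alpha/w(-1)$. The responses on these intervals are $(1,1,-1)$ under $P^+$ and $(1,-1,-1)$ under $P^-$. In both cases $R^*=\alpha$. Under $P^+$ we have $R(\tau)\ge2\alpha$ for $\tau\ge1$, and under $P^-$ we have $R(\tau)\ge2\alpha$ for $\tau\le2$.

Couple samples $\D^+$ and $\D^-$ through common scores and a common draw of the rule. Suppose that $\wh\tau(\D^+)<1$. Transform $\D^+$ into $\D^-$ by changing the responses in $(1,2)$ one at a time, in increasing order of score. If the threshold is at most the score of the patient being changed, the same is true after the change, by (\ref{imp}), because the two samples agree once that patient is deleted. The threshold is then at most the next score as well. By induction, $\wh\tau(\D^-)<2$. So one of the events $\{\wh\tau(\D^+)\ge1\}$ and $\{\wh\tau(\D^-)\le2\}$ always occurs, and one of them has probability at least $1/2$.

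(b) Let $|X|\le T$; the rules below do not use $T$. Put $\chi(u)=\min(1,nu_+)$ and
\[
N_+(t)=\frac1n\sum_{y_i=1}w_i\chi(t-x_i),\qquad N_-(t)=\frac1n\sum_{y_i=-1}w_i\chi(x_i-t).
\]
Let $\wh\tau$ be the root of $N_+(t)-N_-(t)+t/n$. This function is continuous, increases at rate at least $1/n$, and does not involve patient $i$ at $t=x_i$. By Lemma~\ref{lem:path}, the rule is impartial. Also $|\wh\tau|\le T$.

Write $R=R_++R_-$ for the two terms of the risk. By (F1) and the bounded density, $N_\pm$ are uniformly within $e_n$ of $R_\pm$, where $Ee_n=O(n^{-1/2})$. Hence $|R_+(\wh\tau)-R_-(\wh\tau)|\le2e_n+T/n$. Since $R_+$ increases and $R_-$ decreases, $R^*\ge\min\{R_+(\wh\tau),R_-(\wh\tau)\}$. Therefore $R(\wh\tau)\le2R^*+2e_n+T/n$.

(c) With Youden weights, $E\{w(Y)Y\}=0$. The index $J=1-R$ can then be estimated from either side of the threshold, by
\[
J_-(t)=-\frac1n\sum_iw_iy_i\chi(t-x_i),\qquad J_+(t)=\frac1n\sum_iw_iy_i\chi(x_i-t).
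\]
Both are uniformly within some $e_n$ of $J$, where $Ee_n=O(n^{-1/2})$. Put $J^*=\max J$ and
\[
M_-(t)=\max_{s\le t}J_-(s),\qquad M_+(t)=\max_{s\ge t}J_+(s),\qquad U(t)=M_-(t)-M_+(t)+t/n .
\]
Draw $\zeta$ uniformly from $(0,n^{-1/2})$, and let $\wh\tau$ solve $U(t)=\zeta$. Neither $M_-(x_i)$ nor $M_+(x_i)$ involves patient $i$, so Lemma~\ref{lem:path} gives impartiality for each $\zeta$.

We have $U<0$ on $(-\infty,-T)$, so $\wh\tau\ge-T$. If $\wh\tau>T$, then $M_+(\wh\tau)=0$ and $M_-(\wh\tau)\le n^{-1/2}$. In this case $J(\wh\tau)=0$ and $J^*\le e_n+n^{-1/2}$.

If $|\wh\tau|\le T$, then $M_-(\wh\tau)$ and $M_+(\wh\tau)$ differ by at most $n^{-1/2}+T/n$, and the larger is at least $J^*-e_n$. Thus
\[
J(\wh\tau)\ge J^*-2e_n-n^{-1/2}-T/n
\]
unless $\wh\tau$ lies in the open set $\mathcal O=\{J_-<M_-,\ J_+<M_+\}$. On $\mathcal O$ both running maxima are locally constant, so $U'=1/n$. The image $U(\mathcal O\cap[-T,T])$ therefore has length at most $2T/n$. Given the data, $\zeta$ falls in it with probability at most $2Tn^{-1/2}$. Since $|J|\le1$, taking expectations completes the proof.
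\end{proof}

\end{document}
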